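# The price of early stopping in risk-averse scenario decision-making

Claude

*Autonomous unpublished manuscript*

***Abstract*—If the complexity of a scenario program is known not to exceed $k$, about $k/\epsilon$ independent scenarios keep the average rate of mistakes below $\epsilon$. When $k$ is unknown, the user can add scenarios until the observed complexity looks small enough. We ask how many extra scenarios this costs, when the guarantee must hold for every distribution and the sample size must be bounded almost surely in terms of $k$. We show that no stopping rule can make do with $(1+o(1))k/\epsilon$ scenarios as $k\to\infty$. If only the complexities up to $\bar k$ must be served, the smallest worst-case excess over $k/\epsilon$ is asymptotic to $\epsilon^{-1}\sqrt{(1-\epsilon)\bar k\ln\bar k}$, for fixed $\epsilon$ and $\bar k\to\infty$. An explicit scheme attains this value by solving about $\sqrt{\bar k}$ programs at most. Testing every value of the complexity in turn, with nondecreasing margins, costs asymptotically $\sqrt2$ times as much. The lower bounds are obtained from non-degenerate linear programs whose dimension is much larger than their complexity.**

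## I. Introduction and problem statement

In the scenario approach, a decision is designed against situations that have been observed and is then used in situations that have not. Let $\delta_1,\delta_2,\ldots$ be independent draws, called *scenarios*, from a probability space $(\Delta,\mathcal D,\mathbb P)$, where $\mathbb P$ is unknown. Each $\delta$ carries a constraint $x\in\mathcal X_\delta$, and the first $n$ scenarios define the program

$$\min_{x\in\mathcal X\subseteq\mathbb R^d}\ c(x)\quad\text{subject to: } x\in\bigcap_{i=1}^n\mathcal X_{\delta_i}.\tag{1}$$

Its solution is denoted by $x_n^*$. Its *complexity* $s_n^*$ is the least number of these scenarios from which $x_n^*$ can be recovered. A *mistake* occurs when the adopted solution violates the constraint of a new scenario.

*Definition 1 (risk):* The risk of $x\in\mathcal X$ is $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$. ⋆

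When the design is repeated many times on fresh data, the frequency of mistakes converges to the expected risk. The user wants to keep this frequency below a level $\epsilon\in(0,1)$ with as few scenarios as possible.

### A. Existing results and what they leave open

If the complexity never exceeds $k$, then [2]

$$\mathbb E[V(x_N^*)]\le\frac{k}{N+1},\tag{2}$$

so $N=\lceil k/\epsilon\rceil-1$ scenarios suffice. This bound has been used in receding horizon control [4]. Often, however, the only value of $k$ available in advance is the dimension $d$ of a convex program, which can be far above the complexity actually observed [3].

Garatti, Carè and Campi [1] therefore fix $N$ and a threshold $\bar k$, and reject the solution when $s_N^*>\bar k$. They show that the resulting rate of mistakes can exceed $\bar k/(N+1)$, and they prove a bound close to that value. In closing, they propose to let $N$ grow until the complexity is small relative to it, and they leave the expected number of mistakes of such schemes for future work.

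Incremental schemes that control the *tail* of the risk are known [5], [7]. They test the thresholds $0,1,2,\ldots$ in turn, at increasing sample sizes. A different approach [8] learns the sample size across repeated designs, with guarantees for problems of fixed complexity. At a fixed sample size, the sharp tail bound is due to Calafiore [6]. To our knowledge, these works give no lower bound on the cost of stopping early under a guarantee on the average.

### B. The contribution of this paper

By [1], looking at the complexity once is almost free: the sample size remains $\bar k/\epsilon$, up to a term of order $1/\epsilon$. This suggests a question.

> Is early stopping also almost free? If not, how many more scenarios does a user need than one who is told the complexity in advance?

Let $\bar N(k)$ be the number of scenarios within which a scheme adopts a solution, almost surely, on every problem of complexity at most $k$. We consider schemes that adopt the solution of (1) on all the scenarios collected so far and whose mistake probability is at most $\epsilon$ for every problem. For fixed $\epsilon$ we prove the following.

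1. Every such scheme has $\liminf_k\epsilon\bar N(k)/k>1$ (Proposition 1).
2. For every $\eta\in(0,1/2]$, an explicit scheme achieves $\limsup_k\epsilon\bar N(k)/k\le1+\eta$ (Theorem 2).
3. As $\eta\to0$, reaching this efficiency costs a margin $\epsilon\bar N(k)-k$ of about $\sqrt{2(1-\epsilon)k\ln(1/\eta)}$ at smaller complexities. This margin is sufficient, and it is necessary for some $k$ near each scale between $\ln^8(1/\eta)$ and $\eta^{-2}$ (Theorems 2 and 3).
4. The minimax excess over $k\le\bar k$ is asymptotic to $\epsilon^{-1}\sqrt{(1-\epsilon)\bar k\ln\bar k}$ (Corollary 1).
5. Schemes that test all the thresholds in turn, with nondecreasing margins, need asymptotically $\sqrt2$ times this excess (Theorem 4).

The margin in item 3 is, to leading order, that of a certificate with confidence $1-\eta$. Thus an efficient early-stopping scheme must operate at high confidence even though only an average is requested.

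The upper bounds combine the tail bound of [6] with a device of Lai and Robbins [9] and a sparse choice of thresholds. The main work lies in the lower bounds. Those in items 1, 3 and 4 cover arbitrary randomized stopping rules that see the whole program and all the data collected. They are similar in spirit to the logarithmic price of adaptation in nonparametric estimation [10], [11].

Section II gives the definitions and the programs used in the lower bounds. Section III contains the results, Section IV an example, and Section V some conclusions. The two longer proofs are in the Appendix.

## II. Mathematical preliminaries

### A. Problems and schemes

*Assumption 1 (existence and tie-breaking):* Program (1) has a solution for every finite list of scenarios, including the empty list. Ties are broken by a fixed order of preference on $\mathcal X$, for example by minimizing further functions in succession. All maps and events considered are measurable. ⋆

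A *problem* is a program satisfying Assumption 1 together with a probability $\mathbb P$. A scenario is *of support* if removing it changes the solution. A problem is *non-degenerate* if, for every $n$, the support scenarios alone reproduce $x_n^*$ almost surely. In that case their number is $s_n^*$, as in [1], [3]. Our upper bounds need neither convexity nor non-degeneracy, while the programs in our lower bounds have both properties.

Let $\mathcal C_k$ be the class of problems with $s_n^*\le k$ almost surely for every $n$.

*Definition 2 (scheme):* A scheme assigns to each program a stopping time $\tau\in\{0,1,\ldots,\infty\}$ with respect to the scenarios and an independent random seed. It does not depend on $\mathbb P$. The solution $x_\tau^*$ is adopted if $\tau<\infty$, while $\tau=\infty$ stands for rejection. The *mistake probability* is

$$P_{\rm err}=\mathbb E\big[V(x_\tau^*)\,\mathbb 1(\tau<\infty)\big].$$

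The scheme is *valid on a class* if $P_{\rm err}\le\epsilon$ for all problems in that class, and *valid* if this holds for all problems. ⋆

*Definition 3 (sample requirement):* $\bar N(k)$ is the least positive integer such that $\tau\le\bar N(k)$ almost surely for every problem in $\mathcal C_k$. If there is no such integer, $\bar N(k)=\infty$. ⋆

Write $B(N,k,v)=\sum_{j=0}^k\binom Nj v^j(1-v)^{N-j}$. We use the following result of Calafiore [6, Theorem 1 and Example 1]. Under Assumption 1, for $0\le k<N$ and $0<v<1$,

$$\mathbb P^N\{s_N^*\le k,\ V(x_N^*)>v\}\le B(N,k,v).\tag{3}$$

### B. A family of linear programs

Let a scenario be a pair $(\theta,u)$. The *type* $\theta$ takes each value in $\{1,\ldots,T\}$ with positive probability. The *label* $u$ is uniform on $(0,1]$ and independent of $\theta$.

A *scan* visits the types in order and declares each one active or inactive. A type is *recorded* if it is active and present in the sample. Whether $\theta$ is active may depend in any way on which earlier types were recorded. Thus a scan is given by functions $\alpha_\theta:\{0,1\}^{\theta-1}\to\{0,1\}$.

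Let $R(\Theta)$ be the set of recorded types when the set of present types is $\Theta$, and define

$$h(\Theta)=\max_{\Theta'\subseteq\Theta}|R(\Theta')|.$$

Let $\Theta_n$ be the set of types of the first $n$ scenarios.

*Lemma 1:* For every scan there is a non-degenerate linear program, with linear tie-break functions, for which the following hold almost surely.

(i) $s_n^*=|R(\Theta_n)|$.

(ii) $V(x_n^*)$ is at least the total probability of the active types outside $\Theta_n$.

(iii) For every scheme and every $n\ge\bar N(k)$, the condition $h(\Theta_n)\le k$ implies $\tau\le\bar N(k)$. ⋆

*Proof:* Take $x=(z,y)\in[0,1]^T\times[0,1]^T$, and minimize $z_1,\ldots,z_T$ and then $\sum_\theta y_\theta$, in this order. The scenario $(\theta,u)$ imposes

$$z_\theta\ge1-\|z_{<\theta}-b\|_1,\qquad y_\theta\ge u-\|z_{<\theta}-b\|_1$$

for every binary vector $b$ with $\alpha_\theta(b)=1$. These constraints are linear on the unit cube.

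Any choice of the first coordinates of $z$ that satisfies their own constraints can be completed by setting all other variables to 1. The minimization can therefore be carried out one coordinate at a time. If $z_{<\theta}$ is binary, only $b=z_{<\theta}$ can give a nontrivial constraint. By induction, $z_\theta=1$ if $\theta$ is recorded, and then $y_\theta$ is the largest label of type $\theta$. For all other types, $z_\theta=y_\theta=0$.

Labels are almost surely distinct. For each recorded type, keep the scenario with the largest label. These scenarios reproduce the solution, and no sublist that omits one of them does. This proves non-degeneracy and (i). A new scenario of an active absent type violates $z_\theta\ge1$, which proves (ii).

For (iii), fix a nonempty $\Theta$ with $h(\Theta)\le k$. Consider the same program under the probability $\mathbb P(\,\cdot\mid\theta\in\Theta)$. By (i), this problem belongs to $\mathcal C_k$, so $\tau\le\bar N(k)$ almost surely for it. The event $\{\tau>\bar N(k)\}$ depends only on the seed and the first $\bar N(k)$ scenarios. Hence, under $\mathbb P$, its intersection with $\{\Theta_n\subseteq\Theta\}$ has probability zero. Finally, there are only finitely many sets $\Theta$. ■

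*Remark 1:* Linear representations of general ordered rules on a finite list are given in [6, Theorem 3]. Lemma 1 is tailored to give one non-degenerate program for all sample sizes. ⋆

In every application, a type consists of a *mark* from a finite set and an independent uniform element of $\{1,\ldots,D\}$. For a given horizon $H$, the types in $\Theta_H$ then have total probability at most $H/D$. Moreover, the first $H$ scenarios have distinct types except with probability at most $H^2/D$. We are free to take $D$ as large as we wish.

## III. Main results

We first rule out the rule suggested by (2). We then construct valid schemes and show that their margins are asymptotically optimal.

### A. An impossibility result

It is natural to stop at the first $n$ such that

$$\frac{s_n^*+\kappa}{n+1}\le\epsilon,\tag{4}$$

where the constant $\kappa$ is meant to pay for looking at the data. No constant is large enough.

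*Proposition 1:* Let $k<k^*$, and let a scheme be valid on $\mathcal C_{k^*}$ with $\bar N(k^*)<\infty$. For all $0<w<v<1$,

$$w\,B(\bar N(k^*),k^*-1,w)+(v-w)\,B(\bar N(k),k,v)\le\epsilon.\tag{5}$$

Consequently, every valid scheme satisfies $\liminf_{k\to\infty}\epsilon\bar N(k)/k>1$. In particular, (4) is not valid for any $\kappa$. ⋆

*Proof:* Use marks 1, 2, 3 with probabilities $w$, $v-w$, $1-v$, and scan the types in order of their marks. A type with mark 1 is active if fewer than $k^*$ types have been recorded. A type with mark 2 is active if at most $k$ types have been recorded. Types with mark 3 are never active. The problem belongs to $\mathcal C_{k^*}$, so $\tau\le H:=\bar N(k^*)$.

Let $E_1$ be the event that at most $k$ of the first $\bar N(k)$ scenarios have mark 1 or 2. On $E_1$, Lemma 1(iii) gives $\tau\le\bar N(k)$. Up to that time all types with these marks are active, so $V(x_\tau^*)\ge v-H/D$.

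Let $E_2$ be the event that fewer than $k^*$ of the first $H$ scenarios have mark 1. On $E_2$ we similarly have $V(x_\tau^*)\ge w-H/D$. Therefore

$$P_{\rm err}\ge w\Pr(E_2)+(v-w)\Pr(E_1)-H/D,$$

and (5) follows as $D\to\infty$.

Now suppose that $\liminf\epsilon\bar N(k)/k\le1$. Since $\bar N$ is nondecreasing, it is finite everywhere. Fix $w<\epsilon<v<1$. Along a suitable sequence $k^*\to\infty$, the first binomial probability in (5) tends to 1 by Chebyshev's inequality. With $k=0$ we obtain

$$w+(v-w)(1-v)^{\bar N(0)}\le\epsilon,$$

which is false for $w$ close to $\epsilon$. Finally, rule (4) has $\bar N(k)\le k/\epsilon+O(1)$. ■

The proof shows where the difficulty lies. An early stop occasionally selects a bad solution, and the later stops must make up for it by having risk strictly below $\epsilon$.

### B. Valid schemes

A *schedule* is a finite or infinite sequence of pairs $(k_i,N_i)$ with $k_i<N_i$ and $N_i$ increasing. It adopts $x_{N_i}^*$ at the first $i$ with $s_{N_i}^*\le k_i$, and it rejects if there is no such $i$. Clearly $\bar N(k)\le N_i$ whenever $k\le k_i$. The scheme of [1] is a schedule with one pair.

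Let $\mathrm{kl}(a\|v)=a\ln\frac av+(1-a)\ln\frac{1-a}{1-v}$.

*Theorem 1:* Under Assumption 1, every schedule satisfies, for every $w\in(0,1)$,

$$P_{\rm err}\le w+\sum_i\psi(N_i,k_i,w),\qquad\psi(N,k,w):=\int_w^1B(N,k,v)\,dv.\tag{6}$$

If $t:=Nw-k>0$, then

$$\psi(N,k,w)\le\frac{w(1-w)}{t}\,e^{-N\,\mathrm{kl}(k/N\|w)}.\tag{7}$$

In particular, $\psi(N,k,w)\le we^{-\ell}/t$ whenever $\ell>0$ and $t\ge\sqrt{2(1-w)k\ell}+2\ell$. ⋆

*Proof:* As in [9], we start from a pointwise inequality:

$$V(x_\tau^*)\,\mathbb 1(\tau<\infty)\le w+\sum_i\big(V(x_{N_i}^*)-w\big)_+\,\mathbb 1(s_{N_i}^*\le k_i).$$

Taking expectations and integrating (3) gives (6).

For $v\ge w$, Chernoff's bound gives $B(N,k,v)\le e^{-\phi(v)}$, where $\phi(v)=N\,\mathrm{kl}(k/N\|v)$. The function $\phi$ is convex, with $\phi'(w)=t/(w(1-w))$. Bounding it below by its tangent at $w$ yields (7).

With $a=k/N$, we also have

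$$\phi(w)=N\int_a^w\frac{x-a}{x(1-x)}\,dx\ge\frac{N(w-a)^2}{2w(1-a)}=\frac{t^2}{2((1-w)k+t)}.$$

The stated condition gives $t(t-2\ell)\ge2(1-w)k\ell$, and hence $\phi(w)\ge\ell$. ■

Closely spaced thresholds add terms to (6), while widely spaced ones waste scenarios. Perfect squares balance the two effects.

*Theorem 2:* Let $0<\eta\le1/2$ and $w=\epsilon/(1+\eta)$. For $i=0,1,2,\ldots$ define

$$\ell_i=\ln\frac{2\ln^2(i+3)}{\eta},\qquad t_i=i\sqrt{2(1-w)\ell_i}+2\ell_i+i,$$

$$k_i=i^2,\qquad N_i=\left\lceil\frac{i^2+t_i}{w}\right\rceil.\tag{8}$$

This schedule is valid, and so is any truncation of it. The full schedule satisfies $\limsup_k\epsilon\bar N(k)/k\le1+\eta$. Moreover, for fixed $\epsilon$ and $\eta\to0$, uniformly in $k\le\eta^{-2}$,

$$\epsilon\bar N(k)\le k+(1+o(1))\sqrt{2(1-\epsilon)k\ln(1/\eta)}+O(\ln(1/\eta)).\tag{9}$$

⋆

*Proof:* Since $\ell_i\ge3/2$, we have $t_i\ge i+3$. Theorem 1 gives

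$$\sum_i\psi(N_i,k_i,w)\le\frac{w\eta}{2}\sum_{i\ge0}\frac1{(i+3)\ln^2(i+3)}\le\frac{w\eta}{2\ln2}<\epsilon-w,$$

which proves validity.

For $i=\lceil\sqrt k\rceil$ we have $\epsilon\bar N(k)\le(1+\eta)(i^2+t_i)+1$ and $i^2\le k+2\sqrt k+1$. As $t_i=o(i^2)$, the claim on the upper limit follows. If $k\le\eta^{-2}$, then $\eta k\le\sqrt k$ and $\ell_i=(1+o(1))\ln(1/\eta)$, which gives (9). ■

### C. The margin cannot be reduced

The next theorem applies to all schemes, not only to schedules.

*Theorem 3:* Fix $\epsilon,\gamma\in(0,1)$. The following holds for all sufficiently small $\eta>0$, with $L=\ln(1/\eta)$. Let $k^*\ge\eta^{-2}$ be an integer, and let a scheme be valid on $\mathcal C_{k^*}$ with

$$\epsilon\bar N(k^*)\le(1+\eta)k^*.$$

Then, for every $K$ with $L^8\le K\le\min\{k^*,\eta^{-3}\}$, some integer $k\in[\gamma K,K]$ satisfies

$$\epsilon\bar N(k)>k+\gamma\sqrt{2(1-\epsilon)kL}.\tag{10}$$

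⋆

*Proof:* See Appendix B. ■

The program used in the proof switches roughly $\sqrt K$ times, up to logarithmic factors, from one group of constraints to another. Each group has probability slightly above $\epsilon$. If the current group happens to be underrepresented in the sample, the data could have come from a problem of low complexity, and the scheme is forced to stop.

Schedule (8), run with $\eta/2$, meets the hypothesis of Theorem 3 for all large $k^*$. Thus (9) and (10) match at every scale between $L^8$ and $\eta^{-2}$. Balancing the margin against the overhead $\eta k$ answers the question of Section I-B.

*Corollary 1:* For fixed $\epsilon$, as $\bar k\to\infty$,

$$\inf_{\text{valid schemes}}\ \max_{0\le k\le\bar k}\Big(\bar N(k)-\frac k\epsilon\Big)=(1+o(1))\,\frac{\sqrt{(1-\epsilon)\bar k\ln\bar k}}{\epsilon}.$$

The same formula holds if validity is required only on $\mathcal C_{\bar k}$. It is attained by (8) with $\eta=\bar k^{-1/2}$, truncated at $i=\lceil\sqrt{\bar k}\rceil$. ⋆

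*Proof:* The upper bound is (9). For the lower bound, fix $\gamma\in(0,1)$ and suppose that

$$\epsilon\bar N(k)-k\le\gamma^2\sqrt{(1-\epsilon)\bar k\ln\bar k}\qquad\text{for all }k\le\bar k.$$

For large $\bar k$, Theorem 3 applies with $\eta=\sqrt{(\ln\bar k)/\bar k}$ and $K=k^*=\bar k$. Since $2L\sim\ln\bar k$, it provides a $k\le\bar k$ whose margin is at least $(\gamma^{3/2}-o(1))\sqrt{(1-\epsilon)\bar k\ln\bar k}$. This contradicts the supposition. Now let $\gamma\uparrow1$. ■

### D. Testing every threshold costs more

Consider now schedules laid out as in [5], with one test for each value of the complexity:

$$k_i=i,\qquad N_i=\left\lceil\frac{i+t_i}{\epsilon}\right\rceil,\qquad0<t_0\le t_1\le\cdots\le t_{\bar k}.\tag{11}$$

*Theorem 4:* For fixed $\epsilon$, as $\bar k\to\infty$, the infimum of $t_{\bar k}$ over the valid schedules of the form (11) is

$$(1+o(1))\sqrt{2(1-\epsilon)\bar k\ln\bar k}.$$

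The same holds if validity is required only on $\mathcal C_{\bar k}$. ⋆

*Proof:* See Appendix C. ■

Hence no tuning of (11) matches Corollary 1. Skipping most thresholds saves scenarios in the worst case, and it also saves computation.

## IV. Numerical example

Take $\epsilon=7.5\%$, as in the example of [1], and a convex program with $d=101$ variables that satisfies Assumption 1. A design based on (2) and the dimension uses 1346 scenarios. The table gives a five-stage schedule, with the bound (7) evaluated at $w=0.07$ and rounded up.

| $k_i$ | $N_i$ | Bound (7) $\times10^3$ | Size from (2) if $k_i$ were known |
|---:|---:|---:|---:|
| 7 | 200 | 0.96 | 93 |
| 16 | 360 | 0.91 | 213 |
| 36 | 690 | 0.85 | 479 |
| 64 | 1120 | 1.00 | 853 |
| 101 | 1680 | 1.05 | 1346 |

By Theorem 1, $P_{\rm err}\le0.07+0.00477<7.5\%$ for every distribution. The complexity cannot exceed 101, so a solution is always adopted. If the complexity at the first stage is at most 7, the user stops with 200 scenarios instead of 1346. In exchange, the worst case grows to 1680. The table has not been optimized, and evaluating (6) exactly would allow smaller sample sizes.

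## V. Conclusions and final remarks

A single look at the complexity costs of the order of $1/\epsilon$ scenarios. Stopping early for all complexities up to $\bar k$ costs asymptotically $\epsilon^{-1}\sqrt{(1-\epsilon)\bar k\ln\bar k}$ in the worst case. Without a cap on the complexity, the excess must grow linearly with $k$. An asymptotically optimal scheme inspects the complexity only at thresholds that are perfect squares.

The lower bounds have two limitations. First, they use programs whose dimension is much larger than their complexity. The price could be smaller if the dimension itself were known to be at most $\bar k$. Second, Definition 3 bounds the sample size almost surely. We do not know whether the constant in Corollary 1 changes when only the expected sample size is constrained.

## Appendix

### A. Programs with a clock

We specialize Lemma 1. A scenario has the mark *clock* with probability $p_0$. Otherwise, its mark is a finite vector of independent bits, where bit $j$ equals 1 with probability $(v_j-p_0)/(1-p_0)$. *Group* $j$ consists of the clock scenarios and of those whose bit $j$ equals 1. It has probability $v_j$.

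Fix an integer $k^*$, integer caps $K_j\le k^*$, and a nondecreasing map $\sigma$ from nonnegative integers to group indices. We require that $\sigma$ be constant from $k^*$ on, and that $m\le K_{\sigma(m)}$ for $m\le k^*$. The scan has two parts.

1. It visits the clock types. Each is active if fewer than $k^*$ types have been recorded. If $m$ clock types are recorded, the *stage* is $j=\sigma(m)$.
2. It visits the other types. Each is active if it belongs to group $j$ and fewer than $K_j$ types have been recorded in total.

At stage $j$, at most $K_j$ types are recorded, so the problem belongs to $\mathcal C_{k^*}$.

Among the first $n$ scenarios, let $C_0(n)$ count the clock scenarios and let $C_j(n)$ count those in group $j$. Put $j_n=\sigma(C_0(n))$. Suppose that $n\le H$ and that the first $H$ types are distinct. Then the stage at time $n$ is $j_n$, and Lemma 1 gives

$$s_n^*\le C_{j_n}(n),\qquad h(\Theta_n)\le\max\Big\{C_{j_n}(n),\ \max_{j<j_n}K_j\Big\},\tag{12}$$

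$$C_{j_n}(n)<K_{j_n}\ \Longrightarrow\ V(x_n^*)\ge v_{j_n}-H/D.\tag{13}$$

The bound on $h$ holds because removing types cannot raise the stage. For (13), note that all types of the current group are active as long as its cap has not been reached.

From now on, $\epsilon$ and $\gamma$ are fixed, $L\to\infty$, and

$$L^8\le K\le e^{3L},\qquad p_0=\epsilon/L^2,\qquad v=\epsilon(1+K^{-1/2}).$$

A quantity is *negligible* if it is $O(e^{-aL^2})$ for some $a>0$ that depends only on $\epsilon$ and $\gamma$. Multiplying by $e^{O(L)}$ preserves this property. We always choose $D\ge H^2e^{L^2}$, so that both $H/D$ and the probability of a repeated type are negligible.

We use Bernstein's inequality for a binomial variable $X$ with mean $\mu$: each of the events $X\ge\mu+x$ and $X\le\mu-x$ has probability at most $\exp(-x^2/(2\mu+2x/3))$.

Call a time $n$ *regular* if $|C_0(n)-p_0n|\le\sqrt K$.

*Lemma 2:* (i) Each $n\le2K/\epsilon$ is regular except with negligible probability.

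(ii) Given which scenarios are clock scenarios, the processes $C_1,C_2,\ldots$ are independent.

(iii) Suppose that $v_j=v$, that $\gamma K\le k\le K$, and that

$$k-1\le\epsilon n\le k+\gamma\sqrt{2(1-\epsilon)kL}.$$

Given any placement of the clock scenarios for which $n$ is regular, the event $C_j(n)\le k$ has probability at least $e^{-\gamma L}$, for all large $L$. ⋆

*Proof:* The mean of $C_0(n)$ is at most $2K/L^2$, and $\sqrt K\le K/L^2$. Bernstein's inequality therefore bounds the probability in (i) by $2e^{-L^2/5}$. Claim (ii) follows from the independence of the bits.

For (iii), conditionally on the clock, $C_j(n)-C_0(n)$ is binomial with $n-C_0(n)\sim k/\epsilon$ trials and success probability $p=(v-p_0)/(1-p_0)\to\epsilon$. Its variance is $(1+o(1))(1-\epsilon)k$. The conditional mean of $C_j(n)$ is

$$nv+(1-p)(C_0(n)-p_0n)\le k+\gamma\sqrt{2(1-\epsilon)kL}+3\sqrt K.$$

Thus it suffices for $C_j(n)$ to fall $z=(\gamma+o(1))\sqrt{2L}$ standard deviations below its mean. Since $z=o(K^{1/6})$, the normal approximation to binomial tails applies [12, Ch. VII]. It follows from Stirling's formula and is uniform for $p$ near $\epsilon$. The probability is therefore at least $e^{-(\gamma^2+o(1))L}$, which exceeds $e^{-\gamma L}$ for large $L$. ■

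### B. Proof of Theorem 3

Suppose that (10) fails for every integer in $[\gamma K,K]$.

*Step 1: the program.* Let $g=\lceil L^3\sqrt K\rceil$, so that $g=o(K)$. Define

$$k_j=\lceil\gamma K\rceil+4(j-1)g,\qquad K_j=k_j+3g,\qquad j=1,\ldots,J,$$

where $J$ is the largest index with $K_J\le K$. For large $L$,

$$J\ge\frac{(1-\gamma)\sqrt K}{6L^3}.\tag{14}$$

Groups $1,\ldots,J$ have probability $v$. A last group $J+1$ has probability $w=\epsilon(1-\eta L)$ and cap $K_{J+1}=k^*$. Let $\sigma(m)$ be the least $j\le J$ with $m\le(k_j+g)/L^2$, or $J+1$ if there is none. Set

$$n_j=\left\lfloor\frac{k_j+\gamma\sqrt{2(1-\epsilon)k_jL}}{\epsilon}\right\rfloor,\qquad n_j^+=\left\lceil\frac{k_j+2g}{\epsilon}\right\rceil,\qquad H=\left\lfloor\frac{(1+\eta)k^*}{\epsilon}\right\rfloor.$$

Then $\bar N(k_j)\le n_j\le n_j^+\le H$. Since the problem is in $\mathcal C_{k^*}$, we also have $\tau\le H$ almost surely.

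*Step 2: a likely event.* Let $G$ be the event on which

- the first $H$ types are distinct;
- all the times $n_j$ and $n_j^+$ are regular;
- $C_j(n_j^+)<K_j$ for all $j\le J$, and $C_{J+1}(H)<k^*$.

The first two conditions fail with negligible probability. For the third, the mean of $C_j(n_j^+)$ is at most $k_j+2g+1+\sqrt K\le K_j-g/2$. By Bernstein's inequality, this cap is reached with probability at most $e^{-L^6/10}$.

The mean of $C_{J+1}(H)$ is at most $(1-\eta(L-1))k^*$. Since $\eta^2k^*\ge1$, the last cap is reached with probability at most $e^{-(L-1)^2/3}$. Hence $\Pr(G^c)$ is negligible.

*Step 3: the risk on $G$.* Because $g/L^2\ge L\sqrt K$, regularity gives

$$\frac{k_j-3g}{L^2}<C_0(n_j)\le\frac{k_j+g}{L^2}<C_0(n_j^+).$$

The stage is therefore $j$ at time $n_j$, and it exceeds $j$ at time $n_j^+$. It follows that the cap of the current group is never reached up to time $H$. By (13), the risk is at least $v-H/D$ during stages $1,\ldots,J$, and at least $w-H/D$ during stage $J+1$.

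*Step 4: a forced stop.* Let $S_j=\{C_j(n_j)\le k_j\}$ and $S=\bigcup_{j\le J}S_j$. All caps preceding $K_j$ are at most $k_j-g$. On $G\cap S_j$, (12) therefore gives $h(\Theta_{n_j})\le k_j$, and Lemma 1(iii) gives $\tau\le n_j$. The scheme thus stops during one of the first $J$ stages. Consequently,

$$\epsilon\ge P_{\rm err}\ge v-(v-w)\Pr(S^c)-\text{negligible}.\tag{15}$$

*Step 5: the contradiction.* Put $q=e^{-\gamma L}=\eta^\gamma$. Conditioning on the clock and applying Lemma 2,

$$\Pr(S^c)\le(1-q)^J+\text{negligible}\le\frac1{1+Jq}+\text{negligible}.$$

Substitute this into (15) and multiply by $1+Jq\le e^{O(L)}$. We obtain

$$Jq\,(v-\epsilon)\le\epsilon-w+\text{negligible}.$$

By (14), the left-hand side is at least $(1-\gamma)\epsilon\,\eta^\gamma/(6L^3)$. The right-hand side is $\epsilon\eta L+o(\eta)$. Since $\gamma<1$, this is impossible for small $\eta$. ■

### C. Proof of Theorem 4

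Put $L=\ln\bar k$.

*Upper bound.* Let $w=\epsilon/(1+\bar k^{-1/2})$ and $t'=\sqrt{2(1-w)\bar kL}+2L$. Choose the constant margin

$$t_i=t'+(\bar k+t')\bar k^{-1/2}=(1+o(1))\sqrt{2(1-\epsilon)\bar kL}.$$

Then $wN_i-i\ge t'$ for all $i\le\bar k$. By Theorem 1 with $\ell=L$, the sum in (6) is at most $w(\bar k+1)/(\bar kt')$. For large $\bar k$, this is below $w\bar k^{-1/2}=\epsilon-w$, so the schedule is valid.

*Lower bound.* Suppose that $t_{\bar k}\le\gamma_0\sqrt{2(1-\epsilon)\bar kL}$ with $\gamma_0<1$, and fix $\gamma\in(\gamma_0,1)$. Use the program of Appendix A with $K=k^*=\bar k$ and $\sigma(m)=\min\{m,\bar k\}+1$. Give every group probability $v$ and cap $\bar k$.

Choose $J\ge\bar k/(2L^5)$ integers in $[(1-2/L)\bar k,(1-1/L)\bar k]$, spaced at least $L^4$ apart. Let $H$ be the largest of the corresponding sample sizes $N_i$. Since the margins are nondecreasing, consecutive chosen sample sizes differ by at least $L^4/\epsilon-1$. Outside an event of negligible probability, the following all hold:

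- the first $H$ types are distinct, and the chosen times are regular;
- a clock scenario arrives between any two consecutive chosen times;
- $C_j(H)<\bar k$ for every $j$.

The last item follows from Bernstein's inequality, since each mean is at most $(1-1/L)\bar k+O(\sqrt{\bar kL})$. By (13), the risk is then at least $v-H/D$ at all times up to $H$.

Condition on a placement of the clock scenarios for which the chosen times are regular and separated by clock arrivals. The indices $j_{N_i}$ at the chosen times are then distinct. For large $\bar k$, Lemma 2 shows that the events $\{C_{j_{N_i}}(N_i)\le i\}$ are conditionally independent, each with probability at least $\bar k^{-\gamma}$. The probability that none occurs is at most $\exp(-\bar k^{1-\gamma}/(2L^5))$, which is negligible.

If one of these events occurs and the types are distinct, (12) gives $s_{N_i}^*\le i$, and so $\tau\le H$. Therefore

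$$P_{\rm err}\ge v-\text{negligible}=\epsilon+\epsilon e^{-L/2}-\text{negligible}>\epsilon$$

for large $\bar k$. The problem belongs to $\mathcal C_{\bar k}$, so the schedule is not valid on that class. ■
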